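# Directed Links Turn Gradient Noise into Drift: Reciprocity and Divergence of Stochastic Momentum Tracking Push-Pull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking is designed so that a network follows the average loss, however that loss is split among the agents. We ask whether asymmetric communication can defeat this design by converting zero-mean gradient noise into systematic motion. For Stochastic Momentum Tracking Push-Pull (SMTPP), it can. When the local losses carry weak ripples, the agents feel an additional force, which we compute in closed form for every network, step size and momentum. The force vanishes for symmetric commuting mixing matrices. On a strongly connected graph with nonsymmetric pull weights, it is present for all but finitely many momentum coefficients. Whenever it is present, every smooth bounded Lipschitz vector field arises as a scaling limit of the algorithm. There is also one smooth coercive problem on which the loss diverges almost surely, at an explicit polynomial rate, for all step sizes outside a discrete set. Centralized momentum SGD is stable on the same problem. A common momentum coefficient leaves the leading term of the force unchanged, whereas explicit agent-specific coefficients reduce it from order $\eta$ to order $\eta^3$.

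## I. Introduction

Gradient tracking [2] removes the bias that heterogeneous data cause in decentralized optimization. The Push-Pull architecture [3], [4] carries it over to directed graphs by combining a row-stochastic matrix with a column-stochastic one.

Fan et al. [1] add momentum to this architecture and obtain SMTPP. They attribute a steady-state error to the interaction of topology mismatch with persistent noise, and they propose momentum as the remedy. In their experiments, SMTPP on a directed exponential graph is almost indistinguishable from centralized momentum SGD.

The strongest nonconvex guarantees also suggest that link directions matter little. Stochastic Push-Pull has linear speedup on strongly connected digraphs [5], [6], and so does a variant with recursive momentum [7]. The dependence of stochastic gradient tracking on the spectrum is refined in [8], and the stationary bias of decentralized SGD is analyzed in [9]. A bound on the gradient norm, however, does not say where the iterates go.

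In this paper, we ask **which networks turn zero-mean noise into directed motion, and whether momentum can stop it**. To our knowledge, this question has not been considered. As an illustration, place three agents on a directed ring and give them the losses

$$f_i(x)=(1+x^2)^{1/4}+\delta\,(1+x^2)^{-1/10}\cos\Big(x-\frac{2\pi i}{3}\Big),\qquad \delta>0. \tag{1}$$

Their average is $(1+x^2)^{1/4}$, which is coercive and has a single critical point. A centralized method never sees the cosine terms. Yet for every $\delta$, every common momentum coefficient and every sufficiently small step size, SMTPP with Gaussian noise runs off to infinity almost surely, and its loss grows like $k^{5/14}$.

We trace this behavior to one antisymmetric matrix, which compares the response of agent $i$ to agent $j$ with the response of $j$ to $i$. Theorem 1 relates this matrix to the network. Theorems 2 and 3 show that it decides both the scaling limit and the stability of the algorithm on weakly rippled losses.

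The physical idea is that of a Brownian motor [10]. Nonreciprocal couplings are known to drive systems out of equilibrium [11], and small delays are known to alter noisy dynamics [12]. For centralized SGD, anisotropic noise can create circulating currents [13], and the noise law can change which minima are preferred [14]. Here the noise is isotropic and identical at all agents, so the effect comes from the network. Our proofs use perturbed test functions [15] and a change of variable from the supercritical Lamperti problem [16].

Section II states the problem and assumptions. Section III contains the algorithm and the results, Section IV gives examples, and Section V concludes. All proofs are in the Appendix.

## II. Problem Setup

### A. Problem Formulation

A group of $n$ agents minimizes

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

where only agent $i$ can sample gradients of $f_i$. Models are mixed by a row-stochastic matrix $\mathbf R$ and trackers by a column-stochastic matrix $\mathbf C$. We write $\|\cdot\|$ for the Euclidean, Frobenius or operator norm as appropriate, and $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The letter $c$ denotes a positive constant that may change from line to line.

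### B. Assumptions

**Assumption 1.** As $t\to\infty$, $\mathbf R^t\to\mathbf 1\pi_R^\top$ and $\mathbf C^t\to\pi_C\mathbf 1^\top$. Moreover, $c_\pi:=n\pi_R^\top\pi_C>0$.

**Remark 1.** This holds under the graph assumption of [1]. The choice $\mathbf R=\mathbf C=\mathbf 1\mathbf 1^\top/n$ with a common momentum coefficient gives centralized momentum SGD.

The next assumption describes a gentle common slope with weak, slowly modulated local ripples.

**Assumption 2.** There are nonzero frequencies $\omega_1,\dots,\omega_m\in\mathbb R^d$, distinct up to sign, and $C^1$ maps $b:\mathbb R^d\to\mathbb R^d$ and $u_s,v_s:\mathbb R^d\to\mathbb R^n$, such that

$$\Big\|\nabla f_i(x)-b(x)-\sum_{s=1}^m\omega_s\big[v_{s,i}(x)\cos\omega_s^\top x-u_{s,i}(x)\sin\omega_s^\top x\big]\Big\|\le c_0\,\epsilon(x)^3 .$$

Here $\epsilon:\mathbb R^d\to(0,1]$ satisfies $\epsilon(x+y)\le(1+\|y\|)\epsilon(x)$. In addition, $\|u_s\|,\|v_s\|\le c_0\epsilon$ and $\|b\|\le c_0\epsilon^2$, and the Jacobians of $b,u_s,v_s$ have norm at most $c_0\epsilon^3$.

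**Assumption 3.** The oracle returns $g_{i,k}=\nabla f_i(x_{i,k})+\xi_{i,k}$, where the $\xi_{i,k}$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors and $\sigma>0$.

**Remark 2.** All losses in Theorems 2 and 3 and Corollary 1 are bounded below and have bounded Lipschitz gradients. They therefore satisfy the assumptions of [1].

## III. Algorithm and Drift Analysis

### A. The SMTPP Algorithm

We allow agent $i$ its own momentum coefficient $\lambda_i\in(0,1]$ and set $\Lambda=\operatorname{diag}(\lambda_i)$. With the local vectors stacked as rows, the iteration is

$$\begin{aligned}
\mathbf M_k&=(\mathbf I-\Lambda)\mathbf M_{k-1}+\Lambda\mathbf G_k,\\
\mathbf V_k&=\mathbf C\mathbf V_{k-1}+\mathbf M_k-\mathbf M_{k-1},\\
\mathbf X_{k+1}&=\mathbf R(\mathbf X_k-\eta\mathbf V_k),
\end{aligned}\tag{2}$$

started from $\mathbf X_0=\mathbf 1x_0^\top$ and $\mathbf M_{-1}=\mathbf V_{-1}=0$. For $\Lambda=\lambda\mathbf I$, this is the algorithm of [1] up to an index shift. For $\Lambda=\mathbf I$, it is stochastic Push-Pull. The effective step size is $\alpha:=\eta c_\pi$.

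Solving (2) gives

$$\mathbf X_k=\mathbf 1x_0^\top-\frac\alpha n\sum_{t=1}^k\mathbf K_t\mathbf G_{k-t},\tag{3}$$

where $\mathbf K_t=0$ for $t\le0$ and

$$\hat{\mathbf K}(w):=\sum_{t\ge1}\mathbf K_tw^t=\frac n{c_\pi}\,w(1-w)\,\mathbf Q(w)\,\Lambda\big(\mathbf I-w(\mathbf I-\Lambda)\big)^{-1},\tag{4}$$

with $\mathbf Q(w):=\mathbf R(\mathbf I-w\mathbf R)^{-1}(\mathbf I-w\mathbf C)^{-1}$. The entry $K_t(i,j)$ is the response of agent $i$ to a gradient that agent $j$ sampled $t$ steps earlier.

### B. Preliminary Lemmas

**Definition 1 (Latency).** Let $p,q\in\mathbb R^n$ be the unique solutions of

$$(\mathbf I-\mathbf C^\top)p=\mathbf 1-\frac n{c_\pi}\pi_R,\qquad(\mathbf I-\mathbf R)q=\mathbf 1-\frac n{c_\pi}\mathbf R\pi_C,\qquad \pi_C^\top p=\pi_R^\top q=0.\tag{5}$$

Put $r_i=1/\lambda_i-1$. The *latency* of agent $i$ is $\ell_i:=p_i+q_i+r_i$.

The equations are solvable because their right sides are orthogonal to $\pi_C$ and $\pi_R$, respectively. The three summands are the delays due to pushing, pulling and momentum.

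**Lemma 1 (Slow and Fast Variables).** Under Assumption 1, there are linear functions $z_k\in\mathbb R^d$ and $h_k$ of $(\mathbf X_k,\mathbf M_{k-1},\mathbf V_{k-1})$, with $z_0=x_0$ and $h_0=0$, such that

$$z_{k+1}=z_k-\frac\alpha n\sum_ig_{i,k},\qquad h_{k+1}=\mathsf Hh_k+\mathsf B\mathbf G_k,\qquad\mathbf X_k=\mathbf 1z_k^\top+\alpha\mathsf Eh_k .\tag{6}$$

The maps $\mathsf H,\mathsf B,\mathsf E$ are linear, and $\|\mathsf H^t\|\le c\varrho^t$ for some $\varrho\in(0,1)$. For $t\ge1$, the matrices $\mathbf N_t:=\mathbf 1\mathbf 1^\top-\mathbf K_t$ are $O(\varrho^t)$, and

$$\sum_{t\ge1}N_t(i,j)=q_i+p_j+r_j .\tag{7}$$

*Proof.* See Appendix A.

**Definition 2 (Reciprocity).** For $\nu>0$, let

$$D_t(i,j)=\frac1n\sum_{k\in\mathbb Z}\sum_{l=1}^n\big(K_{t+k}(i,l)-K_k(j,l)\big)^2,\qquad T_{ij}(\nu)=\sum_{t\ge1}K_t(i,j)\,e^{-\nu D_t(i,j)},$$

and let $\mathbf A(\nu):=\mathbf T(\nu)-\mathbf T(\nu)^\top$. The triple $(\mathbf R,\mathbf C,\Lambda)$ is *reciprocal* if $\mathbf A\equiv0$.

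Up to scale, $D_t(i,j)$ is the stationary variance of $x_{i,k+t}-x_{j,k}$ when all losses are zero. Thus $T_{ij}$ accumulates the response of $i$ to $j$ for as long as their positions on a ripple remain correlated. The function $\mathbf A$ does not depend on $\eta$, $\sigma$ or the losses.

**Lemma 2 (Low-Frequency Limit).** Under Assumption 1, $\mathbf A$ extends analytically to a neighborhood of $[0,\infty)$, and $A_{ij}(0)=\ell_i-\ell_j$.

*Proof.* See Appendix B.

Define the *ratchet force*

$$\Phi(x):=\frac{\alpha}{2n^2}\sum_{s=1}^m\|\omega_s\|^2\,\big[u_s(x)^\top\mathbf A(\nu_s)v_s(x)\big]\,\omega_s,\qquad\nu_s:=\frac{\alpha^2\sigma^2\|\omega_s\|^2}{2n}.\tag{8}$$

For a positive function $\psi$, we write $\mathcal O(\psi)$ for a function of $(z,h)$ bounded by $c\,\psi(z)(1+\|h\|)^c$. The constant may depend on $c_0$, the frequencies, the network, $\Lambda$, $\eta$ and $\sigma$, but not on the function $\epsilon$.

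**Lemma 3 (Effective Drift).** Under Assumptions 1–3, for every $\eta>0$ there is a function $Y(z,h)=z+\mathcal O(\epsilon)$ such that $Y_k:=Y(z_k,h_k)$ satisfies

$$\mathbb E[Y_{k+1}-Y_k\mid z_k=z,\ h_k=h]=-\alpha\big(b(z)+\Phi(z)\big)+\mathcal O(\epsilon^3).\tag{9}$$

*Proof.* See Appendix C.

### C. Reciprocity of the Network

**Theorem 1 (Reciprocal Networks).** Let Assumption 1 hold.

1. If $\mathbf R$ and $\mathbf C$ are symmetric and commute, then $(\mathbf R,\mathbf C,\lambda\mathbf I)$ is reciprocal for every $\lambda$.
2. Suppose that $\mathbf R$ is irreducible and $(\mathbf R,\mathbf C,\lambda\mathbf I)$ is reciprocal for infinitely many $\lambda$. Then $\mathbf R$ is symmetric. If $\mathbf R$ is also invertible, then $\mathbf C$ is symmetric and commutes with $\mathbf R$. When $\mathbf C$ is doubly stochastic and both matrices are invertible, one value of $\lambda\in(0,1]$ suffices.
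3. No choice of $\Lambda$ is reciprocal if $2(q_i-q_j)\notin\mathbb Z$ for some $i,j$, or if $\mathbf R=\mathbf C$ has a nonreal eigenvalue.

*Proof.* See Appendix D.

### D. Drift and Divergence Analysis

Let $F_0$ be bounded below. Let $\nabla F_0$, $u_s$ and $v_s$ be bounded $C^1$ maps with bounded derivatives. For a constant $\epsilon\in(0,1]$, consider

$$f_i^\epsilon(x)=\frac1\epsilon F_0(\epsilon^3x)+\epsilon\sum_{s=1}^m\big[u_{s,i}(\epsilon^3x)\cos\omega_s^\top x+v_{s,i}(\epsilon^3x)\sin\omega_s^\top x\big].\tag{10}$$

The differences between the local losses, and between their gradients, are uniformly $O(\epsilon)$.

**Theorem 2 (Scaling Limit).** Let Assumptions 1 and 3 hold, fix $\eta>0$, and run (2) on (10) from $x_0=\epsilon^{-3}y_0$. Let $y(\cdot)$ solve

$$\dot y=-\nabla F_0(y)-\Phi(y),\qquad y(0)=y_0,\tag{11}$$

where $\Phi$ is computed by (8) from the maps $u_s,v_s$ in (10). Then, for every $t_0>0$,

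$$\max_i\ \max_{\alpha\epsilon^5k\le t_0}\big\|\epsilon^3x_{i,k}-y(\alpha\epsilon^5k)\big\|\to0\quad\text{in probability as }\epsilon\to0 .$$

Exactly one of the following alternatives holds.

1. The triple is reciprocal, and (11) is the gradient flow of $F_0$ for all ripples.
2. The triple is not reciprocal. Then, for every $F_0$ and every bounded $C^1$ vector field $\mathcal X$ with bounded derivative, ripples at only two agents turn (11) into $\dot y=\mathcal X(y)$.

*Proof.* See Appendix E.

In the second case, the limit can be gradient ascent, a limit cycle or a chaotic flow.

The next result concerns one fixed problem and involves no scaling limit. Let $d=1$, $u,v\in\mathbb R^n$, $0<\beta<1/4$ and $1-3\beta<\gamma<1$, and set

$$f_i(x)=\langle x\rangle^\gamma+\langle x\rangle^{-\beta}(u_i\cos x+v_i\sin x),\qquad\phi:=\frac{\alpha}{2n^2}\,u^\top\mathbf A\Big(\frac{\alpha^2\sigma^2}{2n}\Big)v.\tag{12}$$

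**Theorem 3 (Divergence or Stability).** Let Assumptions 1 and 3 hold, and run (2) on (12) with any $\eta>0$ and any $x_0$.

1. If $\phi\ne0$ and $\gamma<1-2\beta$, then almost surely, for every agent $i$,
$$\lim_{k\to\infty}\frac{x_{i,k}}{k^{1/(1+2\beta)}}=-\operatorname{sgn}(\phi)\big((1+2\beta)\alpha|\phi|\big)^{1/(1+2\beta)}.$$
In particular, $F(x_{i,k})$ grows like $k^{\gamma/(1+2\beta)}$.
2. If $\phi=0$ or $\gamma>1-2\beta$, then $\limsup_{k}\frac1k\sum_{j<k}\mathbb EF(x_{i,j})<\infty$ for every agent $i$.

*Proof.* See Appendix F.

The second part covers every reciprocal triple, including centralized momentum SGD. It also shows that the threshold $\gamma=1-2\beta$ is sharp.

**Corollary 1 (Small Steps Do Not Help).** Let Assumptions 1 and 3 hold, let the triple be nonreciprocal, and let $\gamma<1-2\beta$.

1. There are arbitrarily small $u,v$ for which SMTPP diverges almost surely on (12) for all $\eta$ outside a set that is finite in every bounded interval. In particular, it diverges for all sufficiently small $\eta$.
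2. If $\mathbf R=\mathbf C$ is circulant and $\Lambda=\lambda\mathbf I$, one can take $u,v\perp\mathbf 1$, so that $F(x)=\langle x\rangle^\gamma$.
3. In the circulant case, for each $\eta>0$ there is also a problem with the strictly convex coercive average $F(x)=\epsilon^3\langle x\rangle$ on which $\liminf_k|x_{i,k}|/k>0$ almost surely.

**Corollary 2 (The Role of Momentum).** For fixed ripples and fixed $\Lambda$, as $\eta\to0$,

$$\Phi=\frac{\eta c_\pi}{2n^2}\sum_s\|\omega_s\|^2\,\omega_s\sum_{i,j}u_{s,i}v_{s,j}(\ell_i-\ell_j)+O(\eta^3).$$

For $\Lambda=\lambda\mathbf I$, the leading term depends on neither $\lambda$ nor $\sigma$. It vanishes for all ripples if and only if

$$\lambda_i=\frac1{\theta-p_i-q_i}\quad\text{for all }i,\qquad\text{for some }\theta\ge1+\max_j(p_j+q_j).\tag{13}$$

*Proof of both corollaries.* See Appendix G.

**Remark 3.** These results are consistent with the gradient-norm bounds of [1], [5], [6]. In (12), $F'$ tends to zero at infinity, and in Corollary 1(3) the slope depends on $\eta$. The iterates are therefore nearly stationary while their loss diverges.

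## IV. Examples

We apply the results analytically. Let $\mathbf S$ be the cyclic shift on $n\ge3$ agents.

### A. Directed Rings and Exponential Graphs

A real nonsymmetric circulant matrix is normal, so it has a nonreal eigenvalue. By Theorem 1(3), every such choice of $\mathbf R=\mathbf C$ is nonreciprocal for all momentum coefficients. This covers the directed ring $(\mathbf I+\mathbf S)/2$ and every nonsymmetric exponential graph with uniform weights.

On the ring with $n=3$ and a common momentum coefficient, $\mathbf A(\nu)$ is a scalar multiple of $\mathbf S-\mathbf S^\top$, which is nondegenerate on $\mathbf 1^\perp$. The vectors $u,v$ of (1) span $\mathbf 1^\perp$. Hence $u^\top\mathbf Av\not\equiv0$, and Lemma 2 gives $\phi\neq0$ for all small $\eta$. Theorem 3 with $\beta=1/5$ and $\gamma=1/2$ now proves the claim in the Introduction.

### B. Dense and Sparse Graphs

For small $\delta>0$, the choice $\mathbf R=\mathbf C=(1-\delta)\mathbf 1\mathbf 1^\top/n+\delta\mathbf S$ is almost exact averaging, yet it is not reciprocal. An undirected path with one symmetric weight matrix mixes slowly, yet it is reciprocal for every common $\lambda$. Reciprocity is therefore not determined by algebraic connectivity.

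### C. Two Agents with Mismatched Weights

Let $\mathbf R$ have rows $(3/4,1/4)$ and $(1/2,1/2)$, and let all entries of $\mathbf C$ equal $1/2$. Then $p=(-1/3,1/3)^\top$ and $q=0$, so

$$A_{12}(0)=-\frac23+\frac1{\lambda_1}-\frac1{\lambda_2}.$$

Every common momentum coefficient leaves a force of order $\eta$. The choice $\lambda_1=3/5$, $\lambda_2=1$ reduces it to $O(\eta^3)$.

## V. Conclusion

Asymmetric communication can convert gradient noise into a force that is unrelated to the average loss. We computed this force for SMTPP, related it to the symmetry of the mixing matrices, and showed that it can cause divergence at arbitrarily small step sizes. Common momentum does not change its leading term, while the coefficients (13) remove that term.

Our results concern constant step sizes and identical Gaussian noise. The stability statements apply to weakly rippled losses, and we do not claim that reciprocal networks are stable on every coercive loss. The constants depend on $\eta$, so divergence may set in late when $\eta$ is small. Decaying step sizes and unequal noise levels remain open.

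## References

[1] W. Fan, Y. Liao, Q. Xu, B. Guo, and S. Dian, "Stochastic momentum tracking push-pull for decentralized optimization over directed graphs," arXiv:2604.08219, 2026.

[2] S. Pu and A. Nedić, "Distributed stochastic gradient tracking methods," *Math. Program.*, vol. 187, 2021.

[3] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[5] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the push-pull method for decentralized optimization over digraphs," arXiv:2506.18075, 2025.

[6] R. You and S. Pu, "Stochastic push-pull for decentralized nonconvex optimization," *IEEE Trans. Signal Process.*, 2026.

[7] S. Dong, W. Xia, and H. Tao, "Accelerated push-pull with local updates for decentralized stochastic optimization," arXiv:2610.35275, 2026.

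[8] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[9] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[10] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[11] S. A. M. Loos and S. H. L. Klapp, "Irreversibility, heat and information flows induced by non-reciprocal interactions," *New J. Phys.*, vol. 22, 2020.

[12] S. Guillouzic, I. L'Heureux, and A. Longtin, "Small delay approximation of stochastic delay differential equations," *Phys. Rev. E*, vol. 59, 1999.

[13] P. Chaudhari and S. Soatto, "Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks," in *ICLR*, 2018.

[14] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," arXiv:2406.09241, 2024.

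[15] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[16] M. V. Menshikov and A. R. Wade, "Rate of escape and central limit theorem for the supercritical Lamperti problem," *Stochastic Process. Appl.*, vol. 120, 2010.

[17] Y. S. Chow, "A martingale inequality and the law of large numbers," *Proc. Amer. Math. Soc.*, vol. 11, 1960.

## Appendix

### A. Proof of Lemma 1

Set $\mathbf U_k=\mathbf M_k-\mathbf C\mathbf V_k$, $\mathbf W_k=(\mathbf I-\mathbf 1\pi_R^\top)\mathbf X_k/\alpha$ and $h_k=(\mathbf M_{k-1},\mathbf U_{k-1},\mathbf W_k)$. Then $\mathbf V_k=\mathbf M_k-\mathbf U_{k-1}$, and

$$\mathbf U_k=\mathbf C\mathbf U_{k-1}+(\mathbf I-\mathbf C)\mathbf M_k,\qquad\mathbf W_{k+1}=\mathbf R\mathbf W_k-c_\pi^{-1}(\mathbf R-\mathbf 1\pi_R^\top)\mathbf V_k .$$

The variable $h$ stays in the subspace $\mathbf 1^\top\mathbf U=0$, $\pi_R^\top\mathbf W=0$, which we take as its state space. Its recursion is block triangular. The diagonal blocks are $\mathbf I-\Lambda$, the restriction of $\mathbf C$ to $\mathbf 1^\perp$, and the restriction of $\mathbf R$ to $\pi_R^\perp$. Each has spectral radius below one.

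Define

$$z_k^\top=\pi_R^\top\mathbf X_k-\frac\alpha n\big(r^\top\mathbf M_{k-1}+p^\top\mathbf U_{k-1}\big).$$

From (2), we have $\mathbf 1^\top\mathbf V_k=\mathbf 1^\top\mathbf M_k=\mathbf 1^\top\mathbf G_k-r^\top(\mathbf M_k-\mathbf M_{k-1})$ and $(\mathbf I-\mathbf C)\mathbf V_k=\mathbf U_k-\mathbf U_{k-1}$. From (5),

$$\pi_R^\top(\mathbf X_{k+1}-\mathbf X_k)=-\frac\alpha n\big(\mathbf 1^\top\mathbf V_k-p^\top(\mathbf I-\mathbf C)\mathbf V_k\big).$$

These identities give (6), with $\mathsf Eh=\mathbf W+\frac1n\mathbf 1(r^\top\mathbf M+p^\top\mathbf U)$.

Both (3) and (6) hold for arbitrary inputs $\mathbf G_k$. Comparing them gives $\mathbf N_t\mathbf G=n\mathsf E\mathsf H^{t-1}\mathsf B\mathbf G$, so $\mathbf N_t=O(\varrho^t)$. For a constant input $\mathbf G$, the fixed point of the recursion for $h$ is

$$\mathbf M=\mathbf G,\qquad\mathbf U=(\mathbf I-\pi_C\mathbf 1^\top)\mathbf G,\qquad\mathbf W=\tfrac1nq\mathbf 1^\top\mathbf G .$$

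Applying $n\mathsf E$ and using $p^\top\pi_C=0$ yields (7). ∎

We record a consequence. Under Assumption 2, the gradients are bounded. Writing $\xi_j$ for the stacked noise, we get

$$\|h_k\|\le c\varrho^k\|h_0\|+c\sum_{j<k}\varrho^{k-j}(1+\|\xi_j\|).\tag{14}$$

Thus every moment of $h_k$ is bounded uniformly in $k$. Jensen's inequality also gives, for each $N\ge1$,

$$\sum_{j\le k}(1+\|h_j\|)^N\le c_N(1+\|h_0\|)^N+c_N\sum_{j<k}(1+\|\xi_j\|)^N .\tag{15}$$

By the strong law, the right side divided by $k$ converges almost surely to a constant.

### B. Proof of Lemma 2

Put $\mathbf N_k=0$ for $k\le0$. Then

$$K_{t+k}(i,l)-K_k(j,l)=1_{\{-t<k\le0\}}-N_{t+k}(i,l)+N_k(j,l).$$

With $E_i=\frac1n\sum_{k,l}N_k(i,l)^2$, squaring and summing gives

$$D_t(i,j)=t+E_i+E_j-\frac2n\sum_{k=1}^t(\mathbf N_k\mathbf 1)_i-\frac2n\sum_{k\ge1}(\mathbf N_{t+k}\mathbf N_k^\top)_{ij}.\tag{16}$$

By (7), there are constants $d_{ij}$ with

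$$D_t(i,j)=t+d_{ij}+O(\varrho^t),\qquad d_{ij}-d_{ji}=2(q_j-q_i).\tag{17}$$

Write

$$T_{ij}(\nu)=\frac{e^{-\nu d_{ij}}}{e^\nu-1}+\sum_{t\ge1}\Big[K_t(i,j)e^{-\nu D_t(i,j)}-e^{-\nu(t+d_{ij})}\Big].$$

The series converges locally uniformly on $\operatorname{Re}\nu>\log\varrho$, and its value at zero is $-(q_i+p_j+r_j)$. The pole at zero cancels in $T_{ij}-T_{ji}$. Hence $A_{ij}$ is analytic near $[0,\infty)$, and

$$A_{ij}(0)=2(q_i-q_j)-(q_i+p_j+r_j)+(q_j+p_i+r_i)=\ell_i-\ell_j .\qquad∎$$

### C. Proof of Lemma 3

Let $P$ be the transition operator of $(z_k,h_k)$. Let $P_0$ be that of the *free chain*, in which all losses are zero. The local models $x_i$ are functions of $(z,h)$ through (6).

**Step 1. Poisson equations.** For $\theta\in\mathbb R^d$, let $\mathcal T_\theta$ consist of the functions $\chi=e^{\mathrm i\theta^\top z}\psi(h)$ with $\psi$ bounded and Lipschitz. For such a function, $P_0^t\chi=e^{\mathrm i\theta^\top z}\psi_t(h)$, where

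$$\psi_t(h)=\mathbb E\Big[e^{-\mathrm i\frac\alpha n\sum_{k<t}\sum_l\theta^\top\xi_{l,k}}\ \psi\Big(\mathsf H^th+\sum_{k<t}\mathsf H^{t-1-k}\mathsf B\xi_k\Big)\Big].$$

The Lipschitz constant of $\psi_t$ is $O(\varrho^t)$.

Suppose $\theta\ne0$. Deleting the terms $k<t/2$ from the argument of $\psi$ changes $\psi_t$ by $O(\varrho^{t/2})$, uniformly in $h$. The deleted variables then contribute an independent factor of modulus at most $e^{-\alpha^2\sigma^2\|\theta\|^2t/(4n)}$. So $\sup|\psi_t|$ also decays geometrically. In this case, put $\bar\chi=0$.

If $\theta=0$, let $\bar\chi$ be the mean of $\psi$ under the stationary law of $h$ in the free chain. Then $|\psi_t(h)-\bar\chi|\le c\varrho^t(1+\|h\|)$.

In both cases,

$$\mathcal R\chi:=\sum_{t\ge0}(P_0^t\chi-\bar\chi)$$

is a Lipschitz function of $(z,h)$, is $\mathcal O(1)$, and solves $(I-P_0)\mathcal R\chi=\chi-\bar\chi$.

**Step 2. The first-order term.** Let $\omega,\omega'$ range over $\{\pm\omega_s\}$. Put $a_{i,\pm\omega_s}=(u_{s,i}\mp\mathrm iv_{s,i})/2$ and $e_{i,\omega}=e^{\mathrm i\omega^\top x_i}\in\mathcal T_\omega$. Since $\|x_i-z\|\le c\|h\|$, Assumption 2 gives

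$$\nabla f_i(x_i)=b(z)+\sum_\omega\mathrm i\omega\,a_{i,\omega}(z)e_{i,\omega}+\mathcal O(\epsilon^3).\tag{18}$$

In particular, $\nabla f_i(x_i)=\mathcal O(\epsilon)$. One step moves $z$ by at most $c(1+\|\xi\|)$. It therefore changes $a_{i,\omega}(z)$, or a product of two such coefficients, by at most $c\,\epsilon(z)^3(1+\|\xi\|)^c$. These coefficients may thus be frozen during a step at a cost of $\mathcal O(\epsilon^3)$.

Define

$$Y^{(1)}=-\frac\alpha n\sum_{i,\omega}\mathrm i\omega\,a_{i,\omega}(z)\,\mathcal Re_{i,\omega}.$$

Using (6), (18) and $(I-P_0)\mathcal Re_{i,\omega}=e_{i,\omega}$, we obtain

$$(P-I)(z+Y^{(1)})=-\alpha b-\frac\alpha n\sum_{i,\omega}\mathrm i\omega\,a_{i,\omega}\,(P-P_0)\mathcal Re_{i,\omega}+\mathcal O(\epsilon^3).\tag{19}$$

**Step 3. The second-order term.** Adding the true gradients in the first of $t$ otherwise free steps shifts $x_{i,t}$ by $-\frac\alpha n\sum_jK_t(i,j)\nabla f_j(x_j)$. Hence, for $t\ge1$,

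$$PP_0^{t-1}e_{i,\omega}=(P_0^te_{i,\omega})\exp\Big(-\mathrm i\frac\alpha n\sum_jK_t(i,j)\,\omega^\top\nabla f_j(x_j)\Big).$$

The matrices $\mathbf K_t$ are bounded, and $\sum_t\sup|P_0^te_{i,\omega}|<\infty$. Expanding the exponential, summing over $t$ and using (18) gives

$$(P-P_0)\mathcal Re_{i,\omega}=\frac\alpha n\sum_{j,\omega'}(\omega^\top\omega')\,a_{j,\omega'}\,\chi_{ij}^{\omega\omega'}+\mathcal O(\epsilon^2),$$

where

$$\chi_{ij}^{\omega\omega'}:=e_{j,\omega'}\sum_{t\ge1}K_t(i,j)P_0^te_{i,\omega}\in\mathcal T_{\omega+\omega'} .$$

Put $\kappa_{ij}^{\omega\omega'}=\frac\alpha{n^2}\,\mathrm i\omega\,(\omega^\top\omega')\,a_{i,\omega}a_{j,\omega'}$, which is $\mathcal O(\epsilon^2)$. With indices suppressed, the right side of (19) equals $-\alpha(b+\sum\kappa\chi)+\mathcal O(\epsilon^3)$. Set

$$Y=z+Y^{(1)}-\alpha\sum\kappa\,\mathcal R\chi .$$

This function is real by conjugate symmetry, and $Y=z+\mathcal O(\epsilon)$. Because $\mathcal R\chi$ is Lipschitz, $(P-P_0)\mathcal R\chi=\mathcal O(\epsilon)$. Therefore

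$$(P-I)Y=-\alpha\Big(b+\sum\kappa\bar\chi\Big)+\mathcal O(\epsilon^3).$$

**Step 4. The mean.** Only the terms with $\omega'=-\omega$ contribute. In the free chain with stationary $h_0$,

$$x_{i,t}-x_{j,0}=-\frac\alpha n\sum_{k\in\mathbb Z}\sum_l\big(K_{t+k}(i,l)-K_k(j,l)\big)\xi_{l,-k}.$$

This vector is centered Gaussian with covariance $\frac{\alpha^2\sigma^2}nD_t(i,j)I_d$. So $\bar\chi_{ij}^{\omega,-\omega}=T_{ij}(\nu_s)$ for $\omega=\pm\omega_s$. Adding the two signs gives

$$\sum\kappa\bar\chi=\frac{2\alpha}{n^2}\sum_s\|\omega_s\|^2\omega_s\sum_{i,j}T_{ij}(\nu_s)\operatorname{Im}\big(a_{i,\omega_s}\overline{a_{j,\omega_s}}\big).$$

The imaginary part equals $(u_{s,i}v_{s,j}-v_{s,i}u_{s,j})/4$, so this sum is $\Phi$. ∎

### D. Proof of Theorem 1

**Part 1.** By (4), each $\mathbf K_t$ is a polynomial in $\mathbf R$ and $\mathbf C$. The matrices $\mathbf N_t$ are therefore symmetric, commute with one another, and have $\mathbf 1$ as an eigenvector. By (16), $D_t(i,j)=D_t(j,i)$. Thus $\mathbf T$ is symmetric.

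**A necessary condition.** Suppose $T_{ij}\equiv T_{ji}$. Both sides are Dirichlet series whose exponents tend to infinity. Letting $\nu\to\infty$ and removing the smallest exponent repeatedly shows that each exponent has the same total coefficient on both sides.

For large $t$, the exponents $D_t(i,j)$ increase strictly by (17), and the coefficients $K_t(i,j)$ are nonzero. The tails of the two series must then agree term by term. So there is an integer $\tau_{ij}$ such that, for all large $t$,

$$D_t(i,j)=D_{t+\tau_{ij}}(j,i),\qquad K_t(i,j)=K_{t+\tau_{ij}}(j,i).\tag{20}$$

By (17), $\tau_{ij}=2(q_j-q_i)$, which does not depend on $\Lambda$.

**Part 2.** By (20), $w^{\tau_{ij}}\hat K_{ij}(w)-\hat K_{ji}(w)$ is a Laurent polynomial. By (4), it is a nonzero constant times

$$\frac{w(1-w)}{1-(1-\lambda)w}\,\Delta_{ij}(w),\qquad\Delta_{ij}(w):=w^{\tau_{ij}}Q_{ij}(w)-Q_{ji}(w).$$

For $\lambda<1$, the rational function $\Delta_{ij}$ must therefore vanish at $w=1/(1-\lambda)$. It does not depend on $\lambda$ and has infinitely many zeros, so $\Delta_{ij}\equiv0$.

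Since $\mathbf Q(0)=\mathbf R$, setting $w=0$ gives $R_{ji}=0$ whenever $q_j>q_i$. The agents that maximize $q$ thus form a closed set for $\mathbf R$. By irreducibility, $q$ is constant. Hence all $\tau_{ij}$ vanish and $\mathbf Q(w)$ is symmetric. In particular, $\mathbf R$ is symmetric.

If $\mathbf R$ is invertible, then

$$\mathbf Q(w)^{-1}=\mathbf R^{-1}-w(\mathbf I+\mathbf C\mathbf R^{-1})+w^2\mathbf C$$

is symmetric. Comparing coefficients shows that $\mathbf C$ is symmetric and commutes with $\mathbf R$.

Finally, let $\mathbf C$ be doubly stochastic and both matrices invertible. Then $q=0$ by (5). For a single reciprocal $\lambda$, (20) makes $\hat{\mathbf K}-\hat{\mathbf K}^\top$ a polynomial that vanishes at zero. By (4), it is bounded at infinity, so it is zero. Thus $\mathbf Q$ is symmetric, and the same conclusions follow.

**Part 3.** The first case contradicts $\tau_{ij}\in\mathbb Z$.

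In the second case, $\mathbf R=\mathbf C$ is doubly stochastic, so $p=q=0$. Reciprocity and Lemma 2 force $\Lambda=\lambda\mathbf I$. By (20), $\mathbf K_t$ is then symmetric for large $t$. A nonreal eigenvalue $\mu$ of $\mathbf R$ gives eigenvalues $k_t$ of $\mathbf K_t$ with

$$\sum_tk_tw^t=\frac{n\lambda\mu\,w(1-w)}{(1-\mu w)^2\,(1-(1-\lambda)w)} .$$

If $k_t$ were real for all large $t$, the poles of this function would be closed under conjugation. But $1/\mu$ is a pole and $1/\bar\mu$ is not. ∎

### E. Proof of Theorem 2

The losses (10) satisfy Assumption 2 with constant $\epsilon$, slope $\epsilon^2\nabla F_0(\epsilon^3x)$, and amplitudes $\epsilon u_s(\epsilon^3x)$ and $\epsilon v_s(\epsilon^3x)$. The constant $c_0$ does not depend on $\epsilon$. By Lemma 3, $y_k:=\epsilon^3Y_k$ satisfies

$$y_{k+1}=y_k-\alpha\epsilon^5(\nabla F_0+\Phi)(\epsilon^3z_k)+\mathcal O(\epsilon^6)+\zeta_k .$$

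Here the $\zeta_k$ are martingale differences, and (14) gives $\mathbb E\|\zeta_k\|^2\le c\epsilon^6$.

Over $O(\epsilon^{-5})$ steps, the remainders have total expected norm $O(\epsilon)$. By Doob's inequality, the maximum of the martingale has second moment $O(\epsilon)$. All moments of $h_k$ are uniformly bounded, so a union bound gives $\epsilon^3\max_k(1+\|h_k\|)^c\to0$ in probability. Hence $y_k$, $\epsilon^3z_k$ and $\epsilon^3x_{i,k}$ are uniformly close. The field $\nabla F_0+\Phi$ is bounded and Lipschitz, and Gronwall's inequality proves the convergence.

If $\mathbf A\equiv0$, then $\Phi=0$. Otherwise, choose $\nu>0$ and $i,j$ with $A_{ij}(\nu)\ne0$, and choose $\varpi>0$ with $\alpha^2\sigma^2\varpi^2/(2n)=\nu$. For $s=1,\dots,d$, let $\omega_s$ be $\varpi$ times the $s$th coordinate vector, and set

$$u_{s,i}=1,\qquad v_{s,j}(y)=-\frac{2n^2}{\alpha\varpi^3A_{ij}(\nu)}\big(\mathcal X(y)+\nabla F_0(y)\big)_s .$$

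Let all other amplitudes be zero. Then (8) gives $-\nabla F_0-\Phi=\mathcal X$. ∎

### F. Proof of Theorem 3

Put $\beta'=\min\{\beta,(1-\gamma)/2\}$. The losses (12) satisfy Assumption 2 with $\epsilon(x)=\langle x\rangle^{-\beta'}$ and $b(x)=\gamma x\langle x\rangle^{\gamma-2}$. Lemma 3 gives

$$(P-I)Y=-\alpha\gamma z\langle z\rangle^{\gamma-2}-\alpha\phi\langle z\rangle^{-2\beta}+\mathcal O(\langle z\rangle^{-3\beta'}).\tag{21}$$

We also have $|Y_{k+1}-Y_k|\le c(1+\|h_k\|+\|\xi_k\|)^c$.

**Part 2.** We have $1-3\beta'<\gamma$, and either $\phi=0$ or $1-2\beta<\gamma$. So for some $\gamma'\in(0,\gamma)$,

$$(P-I)Y^2\le-2\alpha\gamma\langle z\rangle^\gamma+\mathcal O(\langle z\rangle^{\gamma'})\le-\alpha\gamma\langle z\rangle^\gamma+c(1+\|h\|)^c,$$

where the last step is Young's inequality. Taking expectations, summing and using (14) bounds the time average of $\mathbb E\langle z_k\rangle^\gamma$. The claim follows from $F(x_{i,k})\le\langle z_k\rangle^\gamma+c(1+\|h_k\|)$.

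**Part 1.** Now $\beta'=\beta$. Reflecting $x$ changes the signs of $v$ and $\phi$, so we may assume that $a:=-\alpha\phi>0$. We regard $(z_k,h_k)$ as a Markov chain with an arbitrary initial state.

*Step 1. A coordinate with constant drift.* Let $\Psi(y)=\int_0^y\langle t\rangle^{2\beta}dt$, so that $|\Psi''(y)|\le\langle y\rangle^{2\beta-1}$. Put $\delta=1-2\beta-\gamma\in(0,\beta)$. Taylor's formula and (21) give

$$\Psi(Y_k)=\Psi(Y_0)+ak+\mathcal M_k+\sum_{j<k}\mathcal E_j,\qquad|\mathcal E_j|\le c\langle z_j\rangle^{-\delta}(1+\|h_j\|)^c,\tag{22}$$

where $\mathcal M$ is a martingale with $\mathcal M_0=0$. Since $Y=z+\mathcal O(1)$, the bound on $\mathcal E_j$ also holds with $Y_j$ in place of $z_j$.

Suppose $\|h_0\|\le H$. Every $L^N$ norm of $z_k$ is $O(\langle z_0\rangle+k)$, so

$$\mathbb E|\mathcal M_{k+1}-\mathcal M_k|^2\le c_H(\langle z_0\rangle+k)^{4\beta}.$$

We use the martingale Hájek–Rényi inequality and strong law [17]. For positive $b_k\uparrow\infty$, let $\Sigma=\sum_k\mathbb E|\mathcal M_k-\mathcal M_{k-1}|^2/b_k^2$. Then $\mathbb P(\sup_k|\mathcal M_k|/b_k>\theta)\le\Sigma/\theta^2$, and $\Sigma<\infty$ implies $\mathcal M_k/b_k\to0$ almost surely. Take $b_k=\langle z_0\rangle+k$. Since $4\beta<1$, we get $\mathcal M_k=o(k)$ almost surely, and

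$$\mathbb P\Big(\exists k:\ |\mathcal M_k|>\frac a4(\langle z_0\rangle+k)\Big)\le c_H\langle z_0\rangle^{4\beta-1}.\tag{23}$$

*Step 2. Escape from far away.* Let $\|h_0\|\le H$, and let $z_0$ be large and positive. By (15) and (23), there is a constant $\Gamma_H$ such that, with probability at least $1/2$, both

$$\sum_{j<k}(1+\|h_j\|)^c\le\Gamma_Hk\qquad\text{and}\qquad|\mathcal M_k|\le\frac a4(\langle z_0\rangle+k)$$

hold for all $k\ge1$. On this event, as long as $Y_j\ge z_0/2$ for all $j<k$, (22) gives

$$\Psi(Y_k)\ge\Psi(Y_0)-\frac a4\langle z_0\rangle+\frac a2k .$$

The difference $\Psi(Y_0)-\Psi(z_0/2)$ is of order $z_0^{1+2\beta}$, which exceeds $a\langle z_0\rangle/4$ for large $z_0$. Hence $Y_k\ge z_0/2$. By induction, the displayed inequality holds for all $k$, and so $Y_k\to\infty$.

*Step 3. Compact sets are visited finitely often.* Fix a compact set of states, and let $B=\max_i\sup|f_i'|+1/\alpha$. While all noise variables lie in $[-B-1,-B]$, $z$ increases by at least one per step. During such steps, (14) keeps $\|h\|$ below a constant $H$ that does not depend on their number.

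Together with Step 2, this bounds the probability of $Y_k\to\infty$ away from zero, uniformly on the compact set. By Lévy's zero–one law, infinitely many visits to the set would imply $Y_k\to\infty$ almost surely. This is impossible, because $Y$ is bounded on the set.

*Step 4. The rate.* Fix $H$. By Step 3, $|z_j|\to\infty$ along the times with $\|h_j\|\le H$, so these times contribute $o(k)$ to $\sum_{j<k}|\mathcal E_j|$. By (15) with one higher power, the remaining times contribute at most $ck/H$ for large $k$. Letting $H\to\infty$ gives $\sum_{j<k}|\mathcal E_j|=o(k)$ almost surely.

Therefore $\Psi(Y_k)/k\to a$. Since $\Psi(y)\sim y^{1+2\beta}/(1+2\beta)$ as $y\to\infty$,

$$Y_k\sim\big((1+2\beta)ak\big)^{1/(1+2\beta)}.$$

Finally, (15) with large $N$ gives $|x_{i,k}-Y_k|=O(k^{1/2})$ almost surely. This is negligible because $1/(1+2\beta)>1/2$. ∎

### G. Proof of Corollaries 1 and 2

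**Corollary 1.** Choose $i,j$ with $A_{ij}\not\equiv0$, and let $u,v$ be small nonzero multiples of the $i$th and $j$th coordinate vectors. By Lemma 2, $A_{ij}$ has finitely many zeros in each bounded subset of $[0,\infty)$. Theorem 3 gives the first part.

In the circulant case, $\mathbf A(\nu)$ is circulant and antisymmetric, so its row and column sums vanish. Subtracting the means of $u$ and $v$ therefore leaves $\phi$ unchanged. This proves the second part.

For the third part, keep these centered vectors and fix $\eta$. Choose $\omega>0$ such that

$$\phi_\omega:=\frac{\alpha\omega^3}{2n^2}\,u^\top\mathbf A\Big(\frac{\alpha^2\sigma^2\omega^2}{2n}\Big)v\ne0,$$

and set $f_i(x)=\epsilon^3\langle x\rangle+\epsilon(u_i\cos\omega x+v_i\sin\omega x)$. Assumption 2 holds with constant $\epsilon$ and $b=0$. Lemma 3, (15) and the martingale strong law give

$$\limsup_{k\to\infty}\Big|\frac{x_{i,k}}k+\alpha\epsilon^2\phi_\omega\Big|\le c\epsilon^3\quad\text{almost surely},$$

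with $c$ independent of $\epsilon$. Any sufficiently small $\epsilon$ proves the claim.

**Corollary 2.** By Lemma 2, $A_{ij}(\nu_s)=\ell_i-\ell_j+O(\eta^2)$. Substituting this into (8) gives the expansion. A common $\lambda$ cancels from $\ell_i-\ell_j$. The leading term vanishes for all ripples exactly when $p_i+q_i+1/\lambda_i$ does not depend on $i$. Under the constraint $\lambda_i\in(0,1]$, this is (13). ∎
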